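# Observation, experiment, and causal structure under generic determinism

Claude

*Autonomous unpublished manuscript*

**Abstract** Deterministic relationships can defeat both the causal minimality condition and the faithfulness condition. We determine what replaces them in acyclic, causally sufficient systems of real variables with generic smooth mechanisms. The results hold for a residual set of mechanisms, and with probability one for independent squared-exponential Gaussian process mechanisms, in each case for almost every choice of Gaussian noise. First, a set of variables determines exactly what its nearest minimum cut from the noise determines, and conditional independence is d-separation given those variables. Second, every causal graph has a canonical reduction. The independence facts, including functional dependencies, identify exactly the reduction's Markov equivalence class, its deterministic variables, and their parents. Third, if $k$ of $n$ variables are deterministic, recovering all direct causes from independence facts takes $k/2+O(\log n)$ experiments in the worst case, although logarithmically many suffice without determinism.

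**Keywords** Causal Bayesian network · Causal minimality · Determinism · Faithfulness · Intervention · Markov equivalence

## 1 Introduction

Inference from probabilities to causes has a well-developed theory when every variable has its own noise. The conditional independencies are typically just those given by d-separation (Spirtes et al. 1993; Meek 1995; Boeken et al. 2026). They fix the causal graph up to its adjacencies and unshielded colliders (Verma and Pearl 1990). About $\log_2 n$ experiments on $n$ variables settle the rest (Eberhardt et al. 2005).

Determinism undermines this theory. Zhang and Spirtes (2010) showed that the causal minimality condition, which says that no proper subgraph of the true graph satisfies the Markov condition, follows from interventionist principles when the distribution is positive. They also observed that even this weak condition commonly fails under determinism. They defended it by considering how the inferred structure is used, and left its exact inferential power open.

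Several parts of the problem have been studied. The D-separation criterion of Geiger et al. (1990) gives the independencies that hold for *all* mechanisms on a graph with deterministic vertices. It lets causes determine their effects, but does not let effects determine their causes. Glymour (2007) and Lemeire et al. (2012) proposed search procedures that allow for determinism. Yang et al. (2022) treated linear models, and Li et al. (2024) obtained partial identification under a sparsity assumption. To our knowledge, no earlier work says which independencies *typically* hold in a nonlinear system with deterministic mechanisms, or exactly what they reveal.

We supply a counterpart to each of the three classical results, for generic smooth mechanisms. Theorem 4 gives the independence criterion, and Corollary 5 says exactly when minimality holds. Theorem 7 characterizes the graphs that independence facts cannot distinguish. Theorem 8 finds, up to a logarithmic term, the number of experiments needed to distinguish them. Determinism turns out to help with orienting arrows, while making it much more expensive to learn which causes are direct.

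Several of our tools have precedents. That $d+1$ generic measurements almost surely determine a $d$-dimensional state is known from probabilistic embedding theory (Barański et al. 2020). Minimum cuts govern ranks in linear models (Sullivant et al. 2010). Our closure operation adapts the predimension construction of Hrushovski (1993). The idea of studying independence by varying a product distribution and recombining its coordinates comes from Garrabrant (2021) and Mayer (2024). The proof of Theorem 7 follows the strategy of Chickering (1995).

## 2 Independence in the presence of determinism

Let $G$ be a directed acyclic graph (DAG) over a finite set $V$. It comes with a set $N$ of *stochastic* vertices, which includes all parentless vertices. The other vertices are *deterministic*. Each $v\in N$ has a real noise term $\varepsilon_v$, and the noise terms are independent and have Lebesgue densities. For parentless $v$ we put $X_v=\varepsilon_v$. Otherwise

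$$X_v=f_v(X_{\mathrm{pa}(v)},\varepsilon_v)\quad (v\in N),\qquad X_v=f_v(X_{\mathrm{pa}(v)})\quad (v\notin N),$$

where each *mechanism* $f_v$ is a $C^\infty$ function on the whole Euclidean space of its inputs. We write $X(s)$ for the solution when the noise vector is $s\in\mathbb R^N$.

"For almost every noise" has the following meaning. Fix positive Borel functions $h_v$ such that $h_v(t)e^{\alpha t-\lambda t^2}$ is integrable whenever $\lambda>0$. Give $\varepsilon_v$ a density proportional to $h_v(t)e^{\alpha_vt-\lambda_vt^2}$. The assertion is then to hold for Lebesgue almost every $\theta=(\alpha_v,\lambda_v)_{v\in N}$. Taking $h_v=1$ gives Gaussian noise.

Directed paths may consist of one vertex, so each vertex is its own ancestor and descendant. Vertices $a,b\notin K$ are *connected given $K$* if some walk between them has its colliders in $K$ and its other vertices outside $K$. In particular, $a$ is connected to itself. The set $K$ *separates* $A$ from $B$ if no member of $A\setminus K$ is connected to a member of $B\setminus K$.

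We use three standard facts (Lauritzen et al. 1990). A distribution is Markov to $G$ iff each variable is independent of its predecessors in a topological order given its parents, as is the case in our models. For such a distribution, separation implies conditional independence. Finally, $a$ and $b$ are connected given $K$ iff a path avoiding $K$ joins them in the moral graph of the ancestors of $K\cup\{a,b\}$. This is the graph in which each *family* $\{v\}\cup\mathrm{pa}(v)$ is made a clique.

We next need some notions that track the flow of noise. A set $M$ is a *cut* for $C$ if every directed path from $N$ to $C$ meets $M$. Let $r(C)$ be the least size of a cut. By Menger's theorem, it is also the largest number of disjoint directed paths from $N$ to $C$. Call $C$ *linked* if $r(C)=|C|$. Cuts do not depend on the arrows into stochastic vertices, since a path can be started at its last stochastic vertex.

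Call a set *saturated* if it contains every deterministic vertex whose parents it contains. Let $\langle M\rangle$ be the smallest saturated superset of $M$. By induction along a topological order, it consists of the vertices for which $M$ is a cut. Call a set *closed* if it equals $\langle M\rangle$ for a linked $M$. The *base* of a set $A$ consists of those members that are stochastic or have a parent outside $A$. We denote its size by $\beta(A)$.

**Lemma 1**

(a) *A minimum cut $M$ for $C$ is linked and is the base of $\langle M\rangle$. Among the sets $\langle M\rangle$ so obtained there is a smallest, $\mathrm{cl}(C)$, and a largest, $\mathrm{cl}^+(C)$.*

(b) *$\mathrm{cl}(C)$ is the smallest closed superset of $C$. If $K$ is saturated but not closed, then $\beta(\mathrm{cl}(K))<\beta(K)$.*

(c) *If $u\notin\mathrm{cl}^+(C)$, then the base of $\mathrm{cl}^+(C)$ together with $u$ is linked.*

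*Proof* The base of $A$ is a cut for $A$, and the base of $\langle M\rangle$ is contained in $M$. Hence $r(C)$ is the minimum of $\beta$ over supersets of $C$. The saturated minimizers are exactly the sets $\langle M\rangle$ with $M$ a minimum cut, and $M$ is then the base. Any cut for $M$ is a cut for $C$, so $M$ is linked.

Now $\beta(A)$ is $|A|$ minus the number of deterministic vertices whose family lies in $A$. Therefore

$$\beta(A\cap A')+\beta(A\cup A')\le\beta(A)+\beta(A').\tag{1}$$

So intersections and unions of minimizers are minimizers. Intersections preserve saturation, and $\langle A\rangle$ is a minimizer whenever $A$ is. This proves (a).

A closed set $K$ minimizes $\beta$ among its own supersets. If $C\subseteq K$, then (1) gives $\beta(K\cap\mathrm{cl}(C))\le\beta(\mathrm{cl}(C))$. So $K\cap\mathrm{cl}(C)$ is a saturated minimizer for $C$, and $\mathrm{cl}(C)\subseteq K$. A saturated $K$ with $\beta(K)=\beta(\mathrm{cl}(K))$ is a minimizer for itself, and hence is closed. This proves (b).

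If (c) failed, some cut of size at most $r(C)$ would serve for both $C$ and $u$. That would put $u$ in $\mathrm{cl}^+(C)$. □

We call the base of $\mathrm{cl}(C)$ the *bottleneck* of $C$, written $\mathrm{bn}(C)$. It is the minimum cut nearest to $C$, and one maximum-flow computation finds it. Minimum cuts consist of ancestors of $C$, and $\mathrm{bn}(C)$ depends only on the subgraph on those ancestors. A linked set is its own bottleneck.

For an example, let a source $U$ have two deterministic children $Y_1,Y_2$. The bottleneck of $\{Y_1\}$ is $\{Y_1\}$, but the bottleneck of $\{Y_1,Y_2\}$ is $\{U\}$. This matches the geometry. One nonlinear reading may take the same value at several values of $U$. Two readings trace a plane curve, which generically crosses itself at only countably many points, and so they almost surely determine $U$. The example suggests the following condition.

> **Bottleneck Faithfulness Condition**: For all $A,B,C\subseteq V$, $X_A$ is independent of $X_B$ given $X_C$ iff $\mathrm{cl}(C)$ separates $A$ from $B$.

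Write $I(G)$ for the set of triples $(A,B,C)$ satisfying the right-hand side. The three sets may overlap. Thus "independence facts" include functional dependencies, since $X_v$ is independent of itself given $X_C$ just when it is almost surely a function of $X_C$.

We now state two properties of mechanisms that will yield the condition. Treat the noise terms as additional vertices, identifying $\varepsilon_v$ with $v$ when $v$ is parentless. Let $\mathrm{in}(v)$ be the set of inputs of $f_v$. The *pattern* of three assignments $x^1,x^2,x^3$ to these vertices records which of the three values coincide at each vertex. We consider only patterns in which equal inputs go with equal outputs.

Given a pattern $\pi$, let $n_u$ be the number of distinct values at $u$, and $m_v$ the number of distinct input vectors at $v$. The triples with pattern $\pi$ form an open subset $Z_\pi$ of a linear space of dimension $\sum_u n_u$. To say that all three are solutions imposes $m_v$ equations $x^i_v=f_v(x^i_{\mathrm{in}(v)})$ for each mechanism. Call $f=(f_v)$ *regular* if:

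(R1) for every $\pi$, these equations have linearly independent differentials on $Z_\pi$ wherever they all hold;

(R2) for every linked $M$, the map $s\mapsto X_M(s)$ is a submersion at $0$.

Under (R1), the triples of solutions with pattern $\pi$ form a manifold $\mathcal M_\pi$, possibly empty, of dimension

$$d(\pi)=\sum_{\text{noise terms }u}n_u-\sum_{\text{mechanisms }v}(m_v-n_v).\tag{2}$$

Call $f$ *folded* if, for every closed $K$ with base $M$, there are $s,s'$ such that $X(s)$ and $X(s')$ agree exactly on $K$, and $X_M$ is a submersion at both $s$ and $s'$. Regularity excludes coincidences, while foldedness asks for enough non-invertibility. Both are typical.

**Theorem 2**

(a) *Let $W_v$ be the space of polynomials of degree at most two in the input vector $y$ of $f_v$, or that space multiplied by $e^{-|y|^2/2}$. For every $f$, the mechanisms $f+w$ are regular for almost every $w\in\prod_vW_v$.*

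(b) *The regular folded mechanisms form a residual set in the topology of uniform convergence of all derivatives on compact sets.*

(c) *If the $f_v$ are independent centered Gaussian processes with covariance $e^{-|y-y'|^2/2}$, then $f$ is almost surely regular and folded.*

*Proof* (a) Members of $W_v$ can take arbitrary values at any three distinct points. So the equations of a pattern, as functions of the triple and $w$ jointly, define a submersion. The parametric transversality theorem says that zero is then a regular value for almost every fixed $w$ (Guillemin and Pollack 1974). This is (R1).

For (R2), fix $s=0$ and map $w$ to the values and gradients of all the mechanisms at their actual inputs. The differential of this map is block triangular with surjective diagonal blocks, so the map is a submersion. Each maximal minor of $dX_M$ is a polynomial in the gradients. At least one is not the zero polynomial: take disjoint paths from $N$ to $M$, and let each vertex on a path copy its predecessor, the first copying its noise. The zero set of that polynomial is null, and so is its preimage under a submersion.

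(b) Condition (R2) is open, and so is (R1) on each compact subset of $Z_\pi$. By (a), the regular mechanisms form a dense $G_\delta$.

Fix a closed $K$ with base $M$. Let $\ell_v$ be the copying mechanisms just described, with $\ell_v=0$ off the paths. Let $x'$ be $0$ on $K$ and on the noise terms of its members, and $1$ elsewhere. Choose smooth $g_v$ equal to $\ell_v(y)$ near $0$, and to $x'_v+\ell_v(y-x'_{\mathrm{in}(v)})$ near $x'_{\mathrm{in}(v)}$. These demands are consistent, because $x'_{\mathrm{in}(v)}=0$ implies $v\in K$. For $g$, the solutions $0$ and $x'$ are a pair of the kind foldedness requires.

Such a pair survives small $C^1$ perturbations on the cubes $Q_v=[-2,2]^{\mathrm{in}(v)}$. Indeed, the inverse function theorem lets us move the second noise vector slightly to restore agreement on $M$, and hence on $K$. The other requirements are open. Such a pair also survives translations of the variables. So there is $\eta>0$ such that $f$ has the required pair whenever some assignment $t$ satisfies

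$$\|f_v(t_{\mathrm{in}(v)}+\cdot)-t_v-g_v\|_{C^1(Q_v)}<\eta\quad\text{for every mechanism } f_v.\tag{3}$$

The set of such $f$ is open. It is dense, since we can take all coordinates of $t$ large and alter $f$ only outside a given compact set. There are finitely many $K$, so (b) follows.

(c) Each process can be written as $e^{-|y|^2/2}\sum_\gamma \xi_\gamma y^\gamma/\sqrt{\gamma!}$, with independent standard normal coefficients. Conditioning on the coefficients with $|\gamma|>2$ and applying (a) gives regularity. The series converges almost surely in $C^1(Q_v)$, where polynomials are dense, so every nonempty open subset of $C^1(Q_v)$ has positive probability.

To obtain (3), choose the coordinates of $t$ in reverse topological order. On reaching $u$, consider the mechanisms whose earliest input is $u$. Apart from $t_u$, all coordinates in their inequalities have been chosen, using only other mechanisms. Condition on those other mechanisms. For $j=1,2,\dots$, let $E_j$ be the event that the inequalities under consideration hold with $t_u=j$. These are translates of one event of positive probability. A stationary Gaussian process whose covariances tend to zero is mixing, so some $E_j$ almost surely occurs. Take the first such $j$ as $t_u$. Each mechanism is dealt with at exactly one step, and (3) follows. □

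The main difficulty is to prove conditional *dependence*, since there may be no joint density to work with. The next lemma does so by counting dimensions.

**Lemma 3** *Let $f$ be regular, $M$ a minimum cut for $C$, and $K=\langle M\rangle$. Suppose $X(s_0)$ and $X(s_0')$ agree exactly on $K$, and $X_C$ has rank $|M|$ at both $s_0$ and $s_0'$. If $a$ and $b$ are connected given $K$, then $X_a$ and $X_b$ are dependent given $X_C$ for almost every noise.*

*Proof* Suppose independence holds on a non-null set of parameters. Choose $\theta_0$ such that each of its neighborhoods meets that set in a non-null set. Let $P$ be the law of the noise at $\theta_0$, and $P_c$ its conditional law given $X_C=c$. Let $\mu$ be the law of the pair $(s,s')$ obtained by drawing $c$ and then drawing twice independently from $P_c$.

Say that $(s,s')$ *recombines* if there is $s''$, with $s''_v\in\{s_v,s'_v\}$ for every $v\in N$, such that

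$$X_C(s'')=X_C(s),\qquad X_a(s'')=X_a(s),\qquad X_b(s'')=X_b(s').$$

We first show that $\mu$-almost every pair recombines. Let $w=dP_\theta/dP$, and let $\varphi,\psi,\chi$ be bounded Borel functions. Independence at $\theta$ gives, for almost every $c$,

$$P_c[w\,\varphi(X_a)\psi(X_b)]\;P_c[w]=P_c[w\,\varphi(X_a)]\;P_c[w\,\psi(X_b)],$$

where brackets denote expectation. Hence

$$\int w(s)w(s')\,\chi(X_C(s))\,\varphi(X_a(s))\,\big[\psi(X_b(s))-\psi(X_b(s'))\big]\,d\mu=0.\tag{4}$$

For all $\theta$ near $\theta_0$ the integral converges absolutely, because $P[w^2]<\infty$. Up to a positive constant,

$$w(s)w(s')=e^{(\theta-\theta_0)\cdot T},\qquad T=\big(s_v+s'_v,\ -s_v^2-s_v'^2\big)_{v\in N}.$$

So the left side of (4) is, up to that constant, the Laplace transform of a signed measure on the values of $T$. The transform is analytic near $\theta_0$ and vanishes on a non-null set. It therefore vanishes near $\theta_0$, and the signed measure is zero.

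As $\varphi,\psi,\chi$ were arbitrary, the vectors $(T,X_C(s),X_a(s),X_b(s'))$ and $(T,X_C(s),X_a(s),X_b(s))$ have the same law under $\mu$. The first thus lies almost surely in the range of the second, which is a $\sigma$-compact set. Since $T$ determines every unordered pair $\{s_v,s'_v\}$, almost every pair recombines.

We now find a set of positive $\mu$-measure on which recombination fails. Write $X_C=\Phi(X_M)$, where $\Phi$ is composed of deterministic mechanisms. By the rank assumption, $X_M$ is a submersion at $s_0$ and $s_0'$, and $\Phi$ is injective near $X_M(s_0)$. All nearby pairs with equal $X_M$ also satisfy the hypotheses of the lemma. We may take $(s_0,s_0')$ to have as few equal coordinates as possible, subject to those hypotheses. Then all these nearby pairs have the same pattern $\pi_0$, where a pair is regarded as a triple by repeating its second member.

Choose small neighborhoods $O$ of $s_0$ and $O'$ of $s_0'$, with product coordinates $(y,t)$ and $(y,t')$. Here $y=X_M$ ranges over a common ball on which $\Phi$ is injective. The pairs in $O\times O'$ with equal $y$ form an open piece $F$ of $\mathcal M_{\pi_0}$, with coordinates $(y,t,t')$.

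The law $P$ has a positive density in both charts. So the law of $X_C$ dominates the image under $\Phi$ of Lebesgue measure on the ball. Moreover, for almost every $y$, the restrictions of $P_{\Phi(y)}$ to $O$ and $O'$ have positive densities in $t$ and $t'$. Hence every subset of $F$ of positive Lebesgue measure has positive $\mu$-measure.

Suppose a pair in $F$ recombines. Let $x^1,x^2,x^3$ be the solutions for $s,s',s''$, with pattern $\pi$. Call a value or an input vector in $x^3$ *old* if it occurs at the same place in $x^1$ or $x^2$. Every noise value is old, and old input vectors give old outputs. By (2), $d(\pi)\le d(\pi_0)$, with strict inequality if some mechanism gives an old output on a new input vector. Patterns with strict inequality account for only a null subset of $F$, as it is covered by smooth images of manifolds of smaller dimension.

In the remaining case, whenever $x^3_v$ is old, $x^3$ agrees with a single one of $x^1,x^2$ on the whole family of $v$. The values on $C\cup\{a,b\}$ are old, so the values on all their ancestors are old. Color each such ancestor $u\notin K$ with the unique $i\in\{1,2\}$ for which $x^3_u=x^i_u$. No family contains both colors, yet $a$ has color 1 and $b$ has color 2. So no path avoiding $K$ joins them in the moral graph of these ancestors.

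These ancestors include $M$, and the family of every vertex in $K\setminus M$ lies in $K$. The same is therefore true in the moral graph of the ancestors of $K\cup\{a,b\}$, contrary to the assumption that $a$ and $b$ are connected. Thus almost no pair in $F$ recombines, which contradicts the first part of the proof. □

**Theorem 4** *Let $f$ be regular.*

(a) *For any noise densities, $X_{\mathrm{cl}(C)}$ is almost surely a function of $X_C$. If $\mathrm{cl}(C)$ separates $A$ from $B$, then $X_A$ and $X_B$ are independent given $X_C$.*

(b) *For almost every noise, if $X_A$ and $X_B$ are independent given $X_C$, then $\mathrm{cl}^+(C)$ separates $A$ from $B$.*

(c) *If $f$ is also folded, the bottleneck faithfulness condition holds for almost every noise.*

*Proof* (a) Consider a pattern of two solutions $x^1,x^2$, and let $K\subseteq V$ be the set on which they agree. It is saturated. Suppose it is not closed, and put $L=\mathrm{cl}(K)$.

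Keep all the equations for $x^1$. For $x^2$, keep those of the deterministic vertices whose parents lie in $L$ but not all in $K$. There are $(|L|-\beta(L))-(|K|-\beta(K))$ of the latter, and each has an input vector different from that in $x^1$. The retained equations involve only the coordinates $x^1$ and $x^2_{L\setminus K}$, and by (R1) their differentials are independent. So the projection of $\mathcal M_\pi$ to these coordinates lies in a manifold of dimension

$$|N|+\beta(L)-\beta(K)<|N|.$$

Its further projection to the noise vector of $x^1$ is null.

It follows that, for almost every $s$ and every $s'$, the solutions $X(s)$ and $X(s')$ agree on a closed set. If they agree on $C$, they therefore agree on $\mathrm{cl}(C)$. On a $\sigma$-compact set of full measure, $X_{\mathrm{cl}(C)}$ is thus a function of $X_C$. This function has a $\sigma$-compact graph and so is Borel. Conditioning on $X_C$ is then the same as conditioning on $X_{\mathrm{cl}(C)}$, and the Markov property gives the rest.

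(b) Let $K=\mathrm{cl}^+(C)$, with base $M$. By Menger's theorem $C$ has a linked subset of size $|M|$, so by (R2) $X_C$ has rank $|M|$ near $0$. For each $u\notin K$, Lemma 1(c) and (R2) make $X_{M\cup\{u\}}$ a submersion at $0$. So the equation $X_u=X_u(0)$ defines a hypersurface in the fiber of $X_M$ near $0$. Take $s_0=0$, and take $s_0'$ nearby in that fiber, off these hypersurfaces. If $K$ does not separate $A$ from $B$, apply Lemma 3 to a connected pair $a\in A$, $b\in B$.

(c) By (a), conditioning on $X_C$ is the same as conditioning on $X_M$, where $M=\mathrm{bn}(C)$. Foldedness supplies the hypotheses of Lemma 3 with $M$ in place of $C$.

In both (b) and (c) there are finitely many statements to consider, so one null set covers all exceptions. □

Parts (a) and (b) apply, for instance, to almost all polynomial mechanisms of any fixed degree at least two. Neither bound can be improved for regular mechanisms in general. Folded mechanisms attain the first, and nearly linear ones attain the second.[^1]

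[^1]: Take linear mechanisms satisfying (R2), and let $M$ be the base of $\mathrm{cl}^+(C)$. The linear map $\Phi$ with $X_C=\Phi(X_M)$ has rank $|M|$. It stays injective under perturbations of the mechanisms whose first derivatives are uniformly small, so $X_C$ still determines $X_{\mathrm{cl}^+(C)}$. By Theorem 2(a), some such perturbations are regular.

## 3 Causal minimality and the structure revealed by observation

We can now say when determinism defeats minimality. Call $G$ *reduced* if every parent set is linked.

**Corollary 5**

(a) *Under bottleneck faithfulness, a subgraph $G'$ is Markov to the distribution iff $\mathrm{pa}_G(v)\subseteq\mathrm{cl}(\mathrm{pa}_{G'}(v))$ for every $v$, with closures taken in $G$. So causal minimality holds iff no parent of a vertex lies in the closure of its other parents.*

(b) *If $G$ is reduced, causal minimality holds for all regular mechanisms and almost every noise.*

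*Proof* The subgraph is Markov iff each $X_v$ is independent of $X_{\mathrm{pa}_G(v)}$ given $X_C$, where $C=\mathrm{pa}_{G'}(v)$. Let $K$ be $\mathrm{cl}(C)$ or $\mathrm{cl}^+(C)$. If $K$ contains $\mathrm{pa}_G(v)$, the corresponding separation is trivial. Suppose instead that some parent $p$ is outside $K$. Then $v\notin K$, for otherwise $v$ would be in the base of $K$, which consists of ancestors of $C$. So the arrow $p\to v$ connects the two. This proves (a).

If $\mathrm{pa}_G(v)$ is linked and $p$ is a parent outside $C$, then $r(C\cup\{p\})>r(C)$. Thus $p\notin\mathrm{cl}^+(C)$, and Theorem 4(b) gives (b). □

The counterexample of Zhang and Spirtes has arrows $X\to Y$, $X\to Z$ and $Y\to Z$, with $Y$ deterministic. With their binary variables, either arrow into $Z$ can be dropped. With generic smooth mechanisms, only $Y\to Z$ can.

Dropping arrows is not the only way to simplify a structure, however. Add to our earlier example a stochastic $Z$ with parents $Y_1,Y_2$. This graph satisfies minimality. Yet $(Y_1,Y_2)$ and $U$ determine each other, so the single arrow $U\to Z$ could replace both arrows into $Z$.

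Accordingly, define the *reduction* $\bar G$ by replacing every parent set with its bottleneck. It has the same stochastic vertices as $G$, and every topological order of $G$ is one of $\bar G$.

**Lemma 6** *$\bar G$ is reduced, and $I(\bar G)=I(G)$.*

*Proof* First replace just one parent set $A$ by $M=\mathrm{bn}(A)$, obtaining $G'$. The subgraph on the ancestors of $A$ is unchanged, so $M$ is the bottleneck of $A$ in both graphs. A set closed in either graph therefore contains $A$ iff it contains $M$. Such a set is saturated in both graphs and has the same base in both.

If $K$ is closed in $G$ and $K'$ is its closure in $G'$, then

$$\beta_{G'}(K)=\beta_G(K)\le\beta_G(K')=\beta_{G'}(K').$$

By Lemma 1(b), $K$ is closed in $G'$. The converse is symmetric. So each replacement preserves all closures and bottlenecks. In particular, the parent sets of $\bar G$ are bases of closed sets, and hence are linked.

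By Theorems 2 and 4, some distribution is bottleneck faithful to $G$. In it, the parents of a vertex in $G$ and its parents in $\bar G$ determine each other, so it is Markov to $\bar G$. Every separation by a closed set in $\bar G$ thus yields an independence, and so holds in $G$. The same argument works with the two graphs exchanged. □

**Theorem 7** *Let $G$ and $H$ be DAGs over $V$, each with its own set of deterministic vertices. Then $I(G)=I(H)$ iff $\bar G$ and $\bar H$ have*

(i) *the same deterministic vertices, with the same parents; and*

(ii) *the same adjacencies and the same unshielded colliders.*

*Proof* By Lemma 6 we may assume that both graphs are reduced. Condition (i) makes their closures the same, and (ii) is equivalent to their having the same separations (Verma and Pearl 1990). So the conditions are sufficient.

Suppose $I(G)=I(H)$. The closures agree, since $v\in\mathrm{cl}(C)$ iff $(\{v\},\{v\},C)\in I(G)$. The base of a closed set $K$ is the unique set of least size with closure $K$. For if $\mathrm{cl}(C)=K$, then $|C|\ge r(C)=\beta(K)$, and equality makes $C$ linked and hence the base. So the bases agree too. Now $N$ is the base of $V$. For deterministic $v$, $\langle\mathrm{pa}(v)\rangle$ is the smallest closed set that contains $v$ outside its base, and its base is $\mathrm{pa}(v)$. This proves (i). It follows that cuts, linked sets and the operation $\langle\cdot\rangle$ are the same in both graphs. So are separations by closed sets, by assumption.

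For a stochastic vertex $w$ of a reduced graph, write $\Pi(w)$ for the closed set $\langle\mathrm{pa}(w)\rangle$. We need two observations.

(F1) *$\Pi(w)$ contains no descendant of $w$, and separates $w$ from its non-descendants.* A directed path from $w$ into $\Pi(w)$ would have to meet $\mathrm{pa}(w)$, which is impossible. A connecting walk from $w$ therefore cannot begin with a parent and cannot reach a first collider. So it ends at a descendant.

(F2) *Let $K$ be closed and $p\in\Pi(w)\setminus K$. If $w\notin K$, then $p$ is connected to $w$ given $K$. If $w\in K$, then $p$ is connected to every member of $\Pi(w)\setminus K$.* If $p$ is not a parent of $w$, it is deterministic, and it has a parent in $\Pi(w)\setminus K$ because $K$ is saturated. Continuing upward, we get a directed path avoiding $K$ from a parent of $w$ to $p$. Both claims follow.

An arrow $z\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(z)\cup\{z\}$. Reversing it gives a DAG with the same separations (Chickering 1995). To prove (ii), we show by induction on $|N|$ that $G$ can be turned into $H$ by reversing covered arrows between stochastic vertices. If $N$ is empty, so is $V$.

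Choose a stochastic $z$ with no other stochastic descendant in $H$. Let $D$ be its set of descendants in $H$, and let $R=V\setminus D=\langle N\setminus\{z\}\rangle$. Put $L=\Pi_H(z)$. By (F1), $L\subseteq R$, and

$$L\text{ separates }z\text{ from }R\text{ in both graphs.}\tag{5}$$

Let $E$ be the set of non-descendants of $z$ in $G$. By (i), $E\subseteq R$. We claim that

$$L\cap E=\Pi_G(z).\tag{6}$$

By (F1), $\Pi_G(z)\subseteq E$. A member of $\Pi_G(z)\setminus L$ would be connected to $z$ given $L$ in $G$, by (F2), contrary to (5). Conversely, a member of $(L\cap E)\setminus\Pi_G(z)$ would be connected to $z$ given $\Pi_G(z)$ in $H$, by (F2), but separated from it in $G$, by (F1). This proves (6).

Suppose $z$ has another stochastic descendant in $G$, and let $v$ be the first in a topological order. Every proper ancestor of $v$ in $G$ lies in $E$ or in $D$. Fix a directed path $\rho$ from $z$ to $v$ in $G$. Its vertices before $v$ lie in $D$, and $v\in R$, so (5) forces $v\in L$.

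Put $K=\Pi_G(v)$. By (F1), $v\notin K$, and $K$ separates $v$ from $E\cup\{z\}$. Apply (F2) in $H$ to the vertex $v\in L\setminus K$. Its first clause forces $z\in K$, and its second then forces $L\cap E\subseteq K$. With (6), this gives

$$\Pi_G(z)\cup\{z\}\subseteq\Pi_G(v).$$

Next suppose some parent of $v$ in $G$ lies outside $\langle\Pi_G(z)\cup\{z\}\rangle$. Then a directed path runs to it from a stochastic vertex $u$, avoiding $\Pi_G(z)\cup\{z\}$. This path lies in $E\cup D$, so by (6) it avoids $L$. Extend it to $v$, and then backward along $\rho$. The only collider on the resulting walk is $v\in L$. So it connects $u\in R$ to $z$, contrary to (5).

We conclude that $\Pi_G(v)=\langle\mathrm{pa}_G(z)\cup\{z\}\rangle$. Adding a stochastic non-ancestor to a linked set leaves it linked. So both $\mathrm{pa}_G(v)$ and $\mathrm{pa}_G(z)\cup\{z\}$ are the base of $\Pi_G(v)$, and $z\to v$ is a covered arrow.

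Reverse it. Cuts and separations are unchanged, and the new parent sets, $\mathrm{pa}_G(z)$ and $\mathrm{pa}_G(z)\cup\{v\}$, are linked. The vertex $z$ loses the descendant $v$ and gains none. After finitely many such steps, $z$ has no other stochastic descendant in $G$.

At that point $E=R$, and (6) shows that $z$ has the same parents in both graphs. So do the other members of $D$, by (i). The set $R$ is closed and contains all its ancestors in both graphs. Hence the subgraphs on $R$ are reduced and have the same independence facts. The induction hypothesis applies to them, and their covered arrows are covered in the full graph. □

In words, under bottleneck faithfulness the independence facts reveal the reduction up to ordinary Markov equivalence, and also orient every arrow at a deterministic vertex. Nobody has to specify in advance which variables are deterministic. This is precisely the information about $\bar G$ that the usual theory would obtain from observation together with a separate experiment on each of those variables (Hauser and Bühlmann 2012). If the true graph is reduced, determinism is therefore only a help.

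The reduction is also useful when it differs from the true graph. Substituting equations turns any model on $G$ into a model on $\bar G$. The new equation for $v$ uses, besides $f_v$, only equations of deterministic ancestors of $v$ in $\langle\mathrm{pa}_{\bar G}(v)\rangle\setminus\mathrm{pa}_{\bar G}(v)$. It remains valid under any intervention that leaves these equations in place. In particular, the two models agree about every intervention on stochastic variables. Zhang and Spirtes's pragmatic defense thus extends to a structure that need not be a subgraph of the true one.

## 4 Experiments in the presence of determinism

To predict the effects of all interventions, we need the direct causes that the reduction conceals. An *experiment* randomizes a set $S$ of variables independently, and $S=\emptyset$ is allowed. The result is a model on the graph $G^S$, in which the members of $S$ are parentless and stochastic and the other mechanisms are unchanged.

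There are finitely many sets $S$. So by Theorems 2 and 4, generic mechanisms make every experiment bottleneck faithful to its graph, for almost every noise, where the randomized variables now count among the noise terms. Randomizing everything but $v$ then shows that $f_v$ really depends on each parent. Thus $G$ is the graph of direct causes in the interventionist sense.

Following Eberhardt et al. (2005), we count experiments whose independence facts are known without error. A *procedure* chooses sets $S$ one at a time, possibly in light of earlier results, and is told $I(G^S)$ for each. It must eventually name $G$.

**Theorem 8** *Let $2\le k<n$. For graphs with $n$ vertices of which $k$ are deterministic, the least worst-case number $T(n,k)$ of experiments used by a correct procedure satisfies*

$$\frac{k-1}{2}\ \le\ T(n,k)\ \le\ \Big\lceil\frac k2\Big\rceil+2\lceil\log_2n\rceil+2.$$

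*Moreover, on some graph every correct procedure randomizes at least $k-2$ variables at once. Both lower bounds hold even if the deterministic vertices and a topological order are given.*

*Proof* For the lower bounds, let $G$ be complete on $u,d_1,\dots,d_k$, in that order, with $u$ stochastic and the $d_j$ deterministic. Any other vertices are isolated. For $2\le j\le k$, obtain $G_j$ by deleting $u\to d_j$. We claim that $I(G^S)=I(G_j^S)$ unless $d_j$ is one of the first two deterministic vertices outside $S$.

If $d_j\in S$, the two graphs coincide. Suppose then that $d_j\notin S$, and that at least two members of $C=\{d_1,\dots,d_{j-1}\}$ are outside $S$. The subgraph on $C\cup\{u\}$ is the same in $G^S$ and $G_j^S$, and $(C\cap S)\cup\{u\}$ is a cut for $C$ of size less than $|C|$. If $u$ were outside $\mathrm{cl}(C)$, every member of $C$ would be in the base of $\mathrm{cl}(C)$, being stochastic or a child of $u$. That base is a minimum cut, so this is impossible.

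Hence $C$ and $C\cup\{u\}$ have the same bottleneck. Replacing the parents of $d_j$ by it turns $G^S$ and $G_j^S$ into the same graph. By the proof of Lemma 6 they have the same reduction, and the claim follows.

When the true graph is $G$, a correct procedure must exclude all $k-1$ graphs $G_j$, and each experiment excludes at most two. To exclude $G_k$, it must randomize all but at most one of $d_1,\dots,d_{k-1}$.

For the upper bound, note that a randomized variable $X_u$ is dependent on $X_v$ iff $u$ is an ancestor of $v$ in $G^S$. We proceed in four stages.

First, label the vertices by distinct binary strings of length $\lceil\log_2n\rceil$. For each position, randomize the vertices with a 0, and separately those with a 1. For every ordered pair $u\ne v$, some experiment randomizes $u$ and not $v$. The ancestral relations found in this way hold in $G$ and include all its arrows, so they yield a topological order. By Theorem 7 we also learn which vertices are deterministic. List them in order as $d_1,\dots,d_k$.

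Second, randomize all the deterministic vertices. Every set is then closed. A predecessor of a stochastic vertex $v$ is a parent iff it is dependent on $v$ given the other predecessors. So this one experiment finds the parents of all stochastic vertices.

Third, for each pair $w=d_{2i-1}$, $v=d_{2i}$, randomize everything except $w$ and $v$. If $k$ is odd, treat $d_k$ alone. By Theorem 7 we learn the bottlenecks of their parent sets in $G^S$. All parents of $w$ are randomized, so $\mathrm{pa}(w)$ is its own bottleneck. The set $\mathrm{pa}(v)$ is linked unless it contains both $w$ and all parents of $w$, in which case its bottleneck is $\mathrm{pa}(v)\setminus\{w\}$. These $\lceil k/2\rceil$ experiments thus leave only the possible arrows $d_{2i-1}\to d_{2i}$ undecided.

Finally, randomize everything except $d_2,d_4,\dots$. Every vertex between $d_{2i-1}$ and $d_{2i}$ in the order is now parentless. So these two variables are dependent iff the arrow is present, and one experiment decides all the remaining cases. □

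The interventionist definition of direct cause holds all other variables fixed. Under ordinary faithfulness, experiments on one variable at a time are enough to apply it. Theorem 8 shows that under generic determinism, a procedure relying on independence facts may have to control almost as many variables as the definition mentions.

## 5 Conclusion

For generic smooth mechanisms, the independencies produced by determinism can be read off the graph. They can therefore be used as evidence about the graph. Minimality fails exactly when a parent lies in the closure of the other parents. The natural target of observational inference is the reduction, which satisfies minimality and is identified up to reversals of covered arrows between stochastic variables. Recovering all direct causes can take about one experiment for every two deterministic variables.

These conclusions concern exact independence facts. The non-invertibility on which they rely may occur in regions of small probability, and we give no finite-sample guarantee. For regular mechanisms that are not folded, Theorem 4 supplies two bounds that need not coincide. Theorems 7 and 8 also leave room for methods that use other features of a distribution, such as a known functional form.
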